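# A short proof that the augmented k-degree inequalities define facets when no doubled row is degenerate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Christof and Kececioglu on the augmented $k$-degree inequalities for the 2-consecutive-ones polytope. These inequalities are always valid. They define facets when no row with a doubled coefficient is degenerate, meaning that every row with a coefficient 2 also has at least two coefficients 1. This condition is tacit in the original argument, and we show that it is necessary. Our proof moves the origin to the matrix consisting of a single column of ones. Seen from there, one kind of tight matrix and two changes to a single row span the whole space. The proof treats all rows alike and uses no earlier facts about the polytope. The same matrices show that the basic $k$-degree inequalities, $k\ge 3$, define facets in every dimension in which they can be written.

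**Keywords** Polyhedral combinatorics, consecutive ones property, facets, physical mapping of chromosomes

## 1 Introduction

A physical map records the order of a set of probes along a chromosome. When the probes are disjoint, and clones and probes all have the same length, a clone meets at most two probes, and two probes that meet the same clone are neighbors. An error-free clone-probe matrix therefore has at most two ones in each row, and its columns can be ordered so that these ones are adjacent.

Christof and Kececioglu [1] correct experimental errors by optimizing over the convex hull of such matrices. Their main theorem [1, Theorem 2] says that the *augmented $k$-degree inequalities*, the cutting planes they found most useful, are valid for this polytope and define facets of it.

In this paper we prove that theorem by a short direct argument. One point in its statement needs care. A row with coefficient 2 comes with a set of columns, and the proof in [1] picks two distinct columns from this set, although the definition does not require it to have two. We prove the facet claim whenever all these sets have at least two columns, and show that it is false otherwise. Thus we obtain the theorem in every case in which it holds.

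**Related work** The only earlier proof we know is the sketch in the appendix of [1]. It takes a second inequality whose face contains the given one, and relates its coefficients through five kinds of exchange between tight matrices. A further argument treats the zero coefficients. The existence of the matrices is left to the reader, and the sketch rests on a preliminary lemma about the dimension of the polytope and the signs of facet coefficients. Oswald and Reinelt [4, 5] and De Giovanni, Brentegani and Festa [2] later found facets of the larger polytope in which row sums are unrestricted.

Our validity argument is the one in [1], and Step 3 of our facet proof merges the first and fourth exchanges used there. Proving a facet by exhibiting independent tight points is a textbook method [3]. Step 1 is the triangle case of the familiar fact that an odd cycle has a nonsingular incidence matrix [6]. What we add is the choice of origin and the explicit tight matrices around it. These remove the second inequality, the preliminary lemma, and the case analysis over types of rows.

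**Plan of the paper** Section 2 defines the polytope and the inequalities. Section 3 states and proves the main theorem, and Section 4 concludes. The Appendix allows columns that do not occur in the inequality, which is needed for the basic $k$-degree class but not for the main theorem.

## 2 The problem

Fix $m\ge3$ and $n\ge4$, and let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. We identify a row of a 0-1 matrix with the set of columns holding its ones. We write $E_{ij}$ for the matrix whose only nonzero entry is a one in position $(i,j)$.

**Definition 1** An $m\times n$ 0-1 matrix is *feasible* if each row has at most two ones and some order of the columns makes the ones of every row adjacent. The *2-consecutive-ones polytope* $P$ is the convex hull of the feasible matrices. □

The inequalities below express that a column has at most two neighbors in such an order.

**Definition 2** For $k\ge3$, distinct rows $r_1,\dots,r_k$ and distinct columns $c,c_1,\dots,c_k$, the *$k$-degree inequality* is
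$$\sum_{i=1}^k \left(x_{r_ic}+x_{r_ic_i}\right)\;\le\;k+2. \qquad\square$$

**Theorem 1 (Christof and Kececioglu)** *Every $k$-degree inequality defines a facet of $P$.*

For $n=k+1$ this is a case of Theorem 2 below. The Appendix proves it for all $n\ge k+1$.

**Definition 3** Choose a column $c$. Give each row $i\in M$ a *weight* $a_i\in\{0,1,2\}$ and a *block* of columns $D_i$, so that

- the blocks are pairwise disjoint and their union is $N\setminus\{c\}$,
- $|D_i|=a_i$ whenever $a_i\le1$, and
- the number $k$ of rows with nonzero weight is at least 3.

The *augmented $k$-degree inequality* is
$$f(x)\;:=\;\sum_{i\in M}\Bigl(a_i\,x_{ic}+\sum_{j\in D_i}x_{ij}\Bigr)\;\le\;2+\sum_{i\in M}a_i\;=:\;f_0. \tag{1}$$
A feasible matrix $X$ is *tight* if $f(X)=f_0$. □

This is Definition 3 of [1] in different notation. The rows called $r_1,\dots,r_p$ there have weight 1, the rows called $s_1,\dots,s_q$ have weight 2, and all others have weight 0. Hence $k=p+q$ and $f_0=p+2q+2$.

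## 3 Facets of the polytope

**Theorem 2** *Every augmented $k$-degree inequality has the following properties.*

(i) *It is valid for $P$.*

(ii) *It defines a facet of $P$ if $|D_i|\ge2$ for every row $i$ of weight 2.*

(iii) *It does not define a facet of $P$ otherwise.*

Parts (i) and (ii) are the theorem of [1]. Part (iii) shows that the condition in (ii) cannot be dropped.

**Proof**

(i) Consider row $i$ of a feasible matrix. If it does not contain $c$, it contributes at most $\min\{2,|D_i|\}\le a_i$ to $f$. If it contains $c$, it contributes $a_i+1$ when it equals $\{c,j\}$ with $j\in D_i$, and $a_i$ otherwise. The blocks are disjoint and $c$ has at most two neighbors, so at most two rows contribute $a_i+1$.

(ii) By hypothesis $|D_i|\ge a_i$ for all $i$, so at least three blocks are nonempty. Let $B$ be the feasible matrix whose rows all equal $\{c\}$. Then $f(B)=f_0-2$. Put
$$L\;=\;\operatorname{span}\{X-B \mid X\text{ is tight}\},$$
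and note that $L$ contains the difference of any two tight matrices.

We show that $L$ contains every $E_{ij}$. This suffices, since then $B$ and some $mn$ tight matrices are affinely independent, so $P$ has dimension $mn$ and the face has dimension $mn-1$.

For a column $j\ne c$, let $r(j)$ be the row whose block contains $j$, and let $U_j=E_{r(j)j}$. Whenever $r(j)\ne r(l)$, the matrix
$$X_{jl}\;=\;B+U_j+U_l$$
is feasible under any column order that begins $j,c,l$. It is therefore tight, and $U_j+U_l\in L$.

*Step 1: $E_{ij}\in L$ for $j\in D_i$.* Here $E_{ij}=U_j$. Choose $l$ and $h$ so that $j,l,h$ lie in three different blocks. Then
$$2U_j\;=\;(U_j+U_l)+(U_j+U_h)-(U_l+U_h)\;\in\;L.$$

*Step 2: $E_{ij}\in L$ for $j\notin D_i\cup\{c\}$.* Choose $l$ with $r(l)\notin\{i,r(j)\}$. In $X_{jl}$, change row $i$ from $\{c\}$ to $\{j,c\}$. The same column order works and $f$ is unchanged, so the new matrix is tight. It differs from $X_{jl}$ by $E_{ij}$.

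*Step 3: $E_{ic}\in L$.* Choose $j$ and $l$ so that $i,r(j),r(l)$ are distinct, and choose $T\subseteq D_i$ with $|T|=a_i$. In $X_{jl}$, change row $i$ from $\{c\}$ to $T$. A column order that begins $j,c,l$ and continues with $T$ works, and $f$ is unchanged, so the new matrix is tight. It differs from $X_{jl}$ by $\sum_{t\in T}U_t-E_{ic}$. Step 1 now gives $E_{ic}\in L$.

(iii) Suppose $a_i=2$ and $|D_i|\le1$. Lowering $a_i$ to $|D_i|$ on both sides of (1) gives a valid inequality, because the proof of (i) did not use $k\ge3$. Inequality (1) is the sum of this one and a positive multiple of $x_{ic}\le1$. Its face thus lies in both hyperplanes $f(x)=f_0$ and $x_{ic}=1$. These are distinct, as $f$ has at least three nonzero coefficients, so the face has dimension at most $mn-2$. But $P$ contains $0$ and every $E_{ij}$, so it has dimension $mn$. □

To picture the proof of (ii), take a row $i$ of weight 2 with $T=\{t,t'\}$. On rows $r(j),r(l),i$ and columns $j,c,l,t,t'$, the matrix $X_{jl}$ and its modifications in Steps 2 and 3 are
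$$
\begin{pmatrix}1&1&0&0&0\\0&1&1&0&0\\0&1&0&0&0\end{pmatrix},\qquad
\begin{pmatrix}1&1&0&0&0\\0&1&1&0&0\\1&1&0&0&0\end{pmatrix},\qquad
\begin{pmatrix}1&1&0&0&0\\0&1&1&0&0\\0&0&0&1&1\end{pmatrix}.
$$
All other rows equal $\{c\}$.

For an example of (iii), take $m=3$ and $n=c=4$. The inequality
$$(2x_{14}+x_{11})+(x_{24}+x_{22})+(x_{34}+x_{33})\;\le\;6$$
is admitted by the definition printed in [1], but it is the sum of a 3-degree inequality and $x_{14}\le1$.

## 4 Conclusion

With the origin placed at $B$, the facet proof comes down to one identity and two changes of a row. Each step also explains one hypothesis. Step 1 needs three nonempty blocks to form a triangle. Step 2 needs the blocks to cover $N\setminus\{c\}$, so that any column can be placed next to $c$. Step 3 needs $|D_i|\ge a_i$, so that row $i$ can give up column $c$ without loss.

**Further research** The augmented inequalities are separated only heuristically in [1]. By Theorem 2, the facet-defining ones are exactly those obtained from a column $c$ and a map $r\colon N\setminus\{c\}\to M$ with at least three values, by setting $D_i=r^{-1}(i)$ and $a_i=\min\{2,|D_i|\}$. Separation is thus a problem of assigning columns to rows, which may be a useful form in which to study its complexity.

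## A Columns outside the blocks

When $n>k+1$, the blocks of a basic $k$-degree inequality do not cover $N\setminus\{c\}$, so Definition 3 does not apply. The matrices of Section 3 determine exactly what happens without the covering condition.

**Theorem 3** *In Definition 3, let the union of the blocks be $N\setminus(\{c\}\cup W)$ for some $W\subseteq N\setminus\{c\}$. Suppose there are $q$ rows of weight 2, each with $|D_i|\ge2$. Then (1) is valid for $P$, and its face has dimension $mn-1-q|W|$.*

**Proof** The proof of Theorem 2(i) does not use the covering condition, and Steps 1 to 3 still give $E_{ij}\in L$ for all $j\notin W$. Let $w\in W$ and $i\in M$.

- Suppose $a_i\le1$. In the tight matrix built in Step 3, change row $i$ from $T$ to $T\cup\{w\}$, and place $w$ directly after $j,c,l,T$ in the column order. The result is tight, so $E_{iw}\in L$.

- Suppose $a_i=2$. By the proof of Theorem 2(i), in a tight matrix exactly two rows exceed their weight and no row falls short of its weight. The two rows give $c$ two neighbors outside $W$, so row $i$ is not $\{c,w\}$. Any other choice of row $i$ containing $w$ contributes at most $1<a_i$. Hence $x_{iw}=0$ in every tight matrix, as it is in $B$.

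So $L$ is a coordinate subspace of dimension $mn-q|W|$. The matrices $X-B$ that span it lie in the hyperplane $f(y)=2$, which misses the origin. Their affine hull therefore has dimension $\dim L-1$. □

Since $\dim P=mn$, the case $q=0$ is Theorem 1.
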